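# A SHARP LOWER BOUND ON THE RISE OF THE RISK IN TWICE CENSORED REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idiou, Bourezaz and Laroussi state that a neural network least squares estimator is consistent for twice censored data, and report that its error falls as the sample grows. We show that, under their hypotheses, no consistent estimator that is bounded at each sample size has nonincreasing risk for every law. For a response in $[0,K]$, each such estimator admits laws with a constant regression function at which its mean squared error rises by an amount arbitrarily close to $K^2/4$. Suppose more generally that consistency is required only when the right censoring variable has mass at most $p$ at or below the left end point of the left censoring variable. Then the smallest possible worst-case rise is exactly $p^2K^2/4$. For the network estimator itself, the worst-case rise is $K^2$.

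*Keywords.* Twice censored data, regression function, lower bound, monotone risk, neural networks, least squares.

2020 Mathematics Subject Classification. Primary 62G08; Secondary 62N02, 68Q32.

## 1. Introduction

Least squares estimation with a censored response has been studied mainly through its limit. Kohler, Máthé and Pintér (2002) [8] obtained consistency under right censoring. Patilea and Rolin (2006) [14] constructed product-limit estimators for twice censored data, in which a right censored response is censored again from the left. Kebabi, Laroussi and Messaci (2011) [7] used these estimators as weights in a least squares criterion. Idiou, Bourezaz and Laroussi (2025) [6] minimize this criterion over networks with one hidden layer, a class treated for complete data by Lugosi and Zeger (1995) [11]. Theorem 3.1 of [6] states that the mean squared error tends to zero under four hypotheses. Section 4.2 of [6] concludes from simulations that the error decreases steadily with the sample size. We ask whether the second statement can be added to the first, for this estimator or for any other.

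For complete data, Devroye, Györfi and Lugosi (1996) [4] conjectured that no universally consistent classifier has nonincreasing expected error for every law. Loog, Viering and Mey (2019) [10] showed that empirical risk minimizers can have increasing risk, and Chen et al. (2021) [2] designed risk curves with prescribed ups and downs as functions of the dimension. In the other direction, Mhammedi (2021) [13] obtained monotonicity with high probability for bounded losses. Pestov (2022) [15] disproved the conjecture, and Bousquet et al. (2022) [1] showed that every classifier can be made monotone at a vanishing cost. Loog and Viering (2022) [9] ask the corresponding question for regression. These positive results use fully observed responses, and the negative examples concern particular procedures.

We prove that the regression analogue of the conjecture is true in the model of [6], and we find the exact size of the unavoidable rise. The lower bound holds for all consistent estimators that are bounded at each sample size, randomized or not, although the response is bounded and the regression function is identified. We know of no earlier lower bound of this kind for censored data. Its source is a particular feature of twice censoring: a left censored observation does not reveal whether the response or the right censoring variable was small. The matching upper bound also gives consistent estimators with nonincreasing risk when the same hypotheses hold and censoring acts on one side only.

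Several devices in the proofs are borrowed. Drawing a function at random on very small cells is standard; see Devroye (1982) [3] and, for incomplete data, Robins and Ritov (1997) [16]. The use of semicontinuity for one-sided confidence bounds follows Donoho (1988) [5]. Our estimator updates only after a statistical test, as in [13, 18], refines a partition along a sparse sequence of sample sizes, as in [15], and is made slightly worse on purpose to pay for failed tests, as in [1].

Section 2 describes the model. Section 3 contains the two bounds and their proofs. Section 4 compares the optimal constants with those of the network estimator.

## 2. Model and neural network estimator

Let $X\in\mathbb R^d$, $d\ge1$, have law $\mu$, let $0\le Y\le K$, and put $q(x)=E(Y\mid X=x)$. The censoring variables $R$ and $L$ are nonnegative, with $S_R(t)=P(R>t)$ and $F_L(t)=P(L\le t)$. The sample $D_n$ consists of $n$ independent copies of $(X,Z,A)$, where

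$$
Z=\max(\min(Y,R),L),\qquad
A=\begin{cases}0&\text{if }L<Y<R,\\ 1&\text{if }L<R\le Y,\\ 2&\text{if }\min(Y,R)\le L.\end{cases}
$$

We use the hypotheses of [6].

- **H1**: $Y$, $R$ and $L$ are independent.
- **H2**: $(R,L)$ is independent of $(X,Y)$.
- **H3**: $F_L$ and $S_R$ have no jumps in $(0,\infty)$.
- **H4**: There are $0\le a<b$ with $F_L(a)>0$, $S_R(b)>0$ and $a<Y<b$ almost surely.

The numbers $a,b$ may depend on the law. In [6] the last inequality is written for the uncensored observations only. Our form is the one that makes the weighted loss unbiased. It implies theirs, so our lower bounds hold under either reading.

Let $\mathcal M$ be the set of laws of $(X,Y,R,L)$ satisfying H1–H3. For $P\in\mathcal M$, define

$$
\ell=\inf\{t\ge0:F_L(t)>0\},\qquad \pi(P)=P(R\le \ell).
$$

We call $\pi(P)$ the *hidden mass*. It is positive, for example, when $R$ is exponential and $L$ is bounded away from zero. For $0\le p\le1$, let

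$$
\mathcal P_p=\{P\in\mathcal M:\ \text{H4 holds and }\pi(P)\le p\}.
$$

Thus $\mathcal P_1$ is the whole model H1–H4. The class $\mathcal P_0$ contains its laws with right censoring only ($L=0<R$) and with left censoring only ($R>K$).

An *estimator* is a sequence of real functions $\hat q_n(x)=\hat q_n(x,D_n)$, possibly randomized, each bounded by a constant that may depend on $n$. Measurability in the data is understood as universal measurability. Writing $\|\cdot\|$ for the norm of $L_2(\mu)$, the *risk* is

$$
r_n(P)=E_P\|\hat q_n-q\|^2 .
$$

The estimator is *consistent on* $\mathcal P_p$ if $r_n(P)\to0$ for each $P\in\mathcal P_p$. Its *largest rise* and its *total rise* are

$$
\Delta(\hat q,P)=\sup_{n\le m}\big(r_m(P)-r_n(P)\big),\qquad
V(\hat q,P)=\sum_{n\ge1}\big(r_{n+1}(P)-r_n(P)\big)_+ .
$$

We now recall the estimator of [6]. For $e=0,1,2$, put $\hat H_e(t)=n^{-1}\#\{i:Z_i\le t,\ A_i=e\}$. Let $\hat H_e\{u\}$ be its jump at $u$, and let $\hat H=\hat H_0+\hat H_1+\hat H_2$. The product-limit estimators of [14] are

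$$
F_n(t)=\prod_{u>t}\Big(1-\frac{\hat H_2\{u\}}{\hat H(u)}\Big),\qquad
S_n(t)=\prod_{u\le t}\Big(1-\frac{\hat H_1\{u\}}{F_n(u-)-\hat H(u-)}\Big),
$$

with $0/0=0$. Consider the networks $g(x)=\zeta_0+\sum_{i=1}^{k_n}\zeta_i\sigma(\varpi_i^tx+\nu_i)$ for which the sum of the output weights, or of their absolute values, is at most $\Lambda_n$, where $\Lambda_n\ge K$. Let $\tilde q_n$ minimize

$$
\frac1n\sum_{i=1}^n1_{\{A_i=0\}}\frac{|g(X_i)-Z_i|^2}{S_n(Z_i)F_n(Z_i)} \tag{2.1}
$$

over this class. The network estimator is $q_n=\max(0,\min(\tilde q_n,K))$. None of our proofs uses the consistency theorem of [6].

## 3. Results on the rise of the risk of censored regression estimators

**Theorem 3.1.** *Let $0<p\le1$, and let $\hat q$ be consistent on $\mathcal P_p$. Fix $\varepsilon>0$ and $N\ge1$.*

*(i) Let $h,w\in(0,1)$ with $h\le p$. There are a law $P\in\mathcal P_0$, with $X$ uniform on $[0,1]^d$ and $q$ constant, and sample sizes $N\le n<m$ such that*

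$$
|r_n(P)-K^2h^2w^2|<\varepsilon,\qquad |r_m(P)-K^2h^2w|<\varepsilon .
$$

*(ii) Suppose $p=1$, and let $0<\theta<1$ and $J\ge1$. There are a law $P\in\mathcal P_0$, with $X$ uniform on $[0,1]^d$, and sample sizes $N\le n_1<m_1<\dots<n_J<m_J$ such that*

$$
|r_{n_i}(P)-K^2\theta^{i+1}|<\varepsilon,\qquad |r_{m_i}(P)-K^2\theta^{i}|<\varepsilon\qquad(1\le i\le J).
$$

Taking $w$ small in (i) shows that, for every $p>0$, additional data can multiply the risk by an arbitrarily large factor.

**Theorem 3.2.** *Let $0\le p\le1$ and $\kappa>0$. There is a nonrandomized estimator $\hat q$ with values in $[0,(1+\kappa)K]$ such that $\|\hat q_n-q\|^2\to0$ almost surely and in mean for every $P\in\mathcal P_p$, and*

$$
\Delta(\hat q,P)\le \frac{p^2K^2}{4},\qquad V(\hat q,P)\le p^2K^2\qquad\text{for every }P\in\mathcal M .
$$

**Corollary 3.3.** *Let $\mathcal E_p$ be the set of estimators consistent on $\mathcal P_p$. For $0\le p\le 1$,*

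$$
\min_{\hat q\in\mathcal E_p}\ \sup_{P\in\mathcal P_p}\Delta(\hat q,P)=\frac{p^2K^2}{4},
\qquad\text{and}\qquad
\min_{\hat q\in\mathcal E_1}\ \sup_{P\in\mathcal P_1}V(\hat q,P)=K^2 .
$$

*In particular, an estimator that is consistent and has nonincreasing risk throughout $\mathcal P_p$ exists if and only if $p=0$.*

*Proof.* Theorem 3.2 gives the upper bounds. For $p>0$, take $w=1/2$, $h\uparrow p$ and $\varepsilon\downarrow0$ in Theorem 3.1(i). Part (ii) gives $\sup_PV\ge K^2\theta(1-\theta^J)$; let $J\to\infty$ and then $\theta\uparrow1$. □

Dividing $Y,R,L$ by $K$, we assume $K=1$ in all the remaining proofs.

### 3.1. Proof of the lower bound

Fix $0<\tau<1/4$. A law in $\mathcal M$ is a *step law* if it has the following properties.

- $X$ is uniform on $[0,1]^d$, and this cube is cut along the first coordinate into finitely many equal slabs.
- On each slab, the conditional law of $Y$ given $X=x$ does not depend on $x$ and has finite support.
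- $R$ is uniform on $(2,3)$ with probability $s\in(0,1]$, and uniform on $(0,\tau)$ otherwise.
- $L$ has a density, $\ell>\tau$, and every value of $Y$ exceeds $\ell$.

A step law satisfies H4 and has hidden mass $1-s$. Below, a *statistic* is a bounded nonnegative function $T$ of $D_n$ for some $n$. The next two lemmas change the regression function while keeping a given statistic small.

**Lemma 3.4 (Splitting).** *Let $P$ be a step law and $T$ a statistic with $E_PT<\tau$. There is a step law $P'$, with the same laws of $R$ and $L$, under which $Y=\omega(X)$ for a function $\omega$ taking only values that $Y$ takes under $P$, and for which*

$$
|P'(Y=1)-P(Y=1)|<\tau,\qquad E_{P'}T<\tau .
$$

*Proof.* Cut each slab into $M$ equal slabs. On each small slab draw a value of $\omega$, independently, from the conditional law of $Y$ there. Let $P^\omega$ be the resulting law.

If $X_1,\dots,X_n$ lie in distinct small slabs, then $\omega(X_1),\dots,\omega(X_n)$ are conditionally independent, with the conditional laws prescribed by $P$. Hence

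$$
|E_\omega E_{P^\omega}T-E_PT|\le \|T\|_\infty\, n^2/M .
$$

By Markov's inequality, the probability that $E_{P^\omega}T\ge\tau$ has upper limit at most $E_PT/\tau<1$ as $M\to\infty$. The variable $P^\omega(Y=1)$ has mean $P(Y=1)$ and variance at most $1/M$. So, for large $M$, some $\omega$ meets both requirements. □

**Lemma 3.5 (Transfer).** *Let $P$ be a step law with parameters $s$ and $\ell$, and let $T$ be a statistic with $E_PT<\tau$. Let $s\le\theta<1$, and let $y(x)\in(\tau,\ell)$ be constant on each slab. There is a step law $P'$ with parameter $s'=s/\theta$ such that*

$$
P'_{Y\mid X=x}=\theta\,P_{Y\mid X=x}+(1-\theta)\,\delta_{y(x)},\qquad E_{P'}T<\tau .
$$

*Proof.* First change the laws of $Y$ and $R$ as stated, and leave $L$ unchanged. Given $(X,L)$, both the old and the new law have the following description. With probability $s=s'\theta$, we have $R>2$ and $Y$ is drawn from $P_{Y\mid X}$. With the remaining probability, $\min(Y,R)<\ell\le L$, so $(Z,A)=(L,2)$. The law of the observations is therefore unchanged.

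Next choose $\tau<\ell'<\ell''<\min_x y(x)$. With probability $\lambda>0$, replace $L$ by a uniform variable on $(\ell',\ell'')$. This gives a step law and changes the mean of $T$ by at most $n\lambda\|T\|_\infty$. Take $\lambda$ small enough. □

*Proof of Theorem 3.1.* If the estimator is randomized, the statistics below are averaged over its randomization.

(i) Take $\tau<(1-h)/4$ and put $t=1-h+4h\tau$, so that $4\tau<t<1$. Let $P^0$ be the step law with $s=1-h$, with $L$ uniform on $(t-\tau,t)$, and with $Y$ independent of $X$, equal to $1$ with probability $w$ and to $t$ otherwise. Its regression function is $q^0=t+w(1-t)$. Since $P^0\in\mathcal P_p$, there is $n\ge N$ such that

$$
T_0=\|\hat q_n-q^0\|^2\quad\text{satisfies}\quad E_{P^0}T_0<\tau .
$$

Lemma 3.4 gives a law $P^1\in\mathcal P_p$ whose regression function $q^1$ takes values in $\{t,1\}$, with $|\mu(q^1=1)-w|<\tau$ and $E_{P^1}T_0<\tau$. By consistency at $P^1$, there is $m>n$ such that

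$$
T_1=T_0+\|\hat q_m-q^1\|^2\quad\text{satisfies}\quad E_{P^1}T_1<\tau .
$$

Apply Lemma 3.5 to $P^1$ and $T_1$ with $\theta=1-h$, taking $y=2\tau$ where $q^1=1$ and $y=t-2\tau$ where $q^1=t$. Both values lie in $(\tau,\ell)=(\tau,t-\tau)$. The resulting law $P$ has $s'=1$, so $P\in\mathcal P_0$. Its regression function is the constant

$$
c=1-h+2h\tau=t-2h\tau .
$$

Since $E_PT_1<\tau$, Minkowski's inequality gives

$$
\big|\sqrt{r_n(P)}-\|q^0-c\|\big|<\sqrt\tau,\qquad
\big|\sqrt{r_m(P)}-\|q^1-c\|\big|<\sqrt\tau .
$$

As $\tau\to0$, we have $\|q^0-c\|^2\to h^2w^2$ and $\|q^1-c\|^2\to h^2w$. This proves (i).

(ii) Start with $Y=1$, $s=\tau\theta^J$, $L$ uniform on $(2\tau,3\tau)$, and $T=0$. For $i=1,\dots,J$, perform the following two steps.

1. Apply Lemma 3.5 with factor $\theta$ and a constant $y\in(\tau,\ell)$, where $\ell$ belongs to the current law. Call the new regression function $u_i$. Add $\|\hat q_{n_i}-u_i\|^2$ to $T$.
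2. Apply Lemma 3.4. Call the new regression function $v_i$. Add $\|\hat q_{m_i}-v_i\|^2$ to $T$.

Every step law lies in $\mathcal P_1$. By consistency, each new sample size can be chosen larger than $N$ and than the earlier ones, and so large that the mean of $T$ under the current law stays below $\tau$.

After these steps $s=\tau$. Apply Lemma 3.5 once more, with factor $\tau$. We obtain $P\in\mathcal P_0$ with $E_PT<\tau$. All values of $Y$ other than $1$ are below $2\tau$, so its regression function satisfies $0\le q\le3\tau$.

Put $\Gamma_0=[0,1]^d$ and $\Gamma_i=\{v_i=1\}$. By construction,

$$
|u_i-\theta1_{\Gamma_{i-1}}|\le2\tau,\qquad |v_i-1_{\Gamma_i}|\le2\tau,\qquad |\mu(\Gamma_i)-\theta\mu(\Gamma_{i-1})|<\tau .
$$

Hence $\|u_i-q\|^2\to\theta^{i+1}$ and $\|v_i-q\|^2\to\theta^i$ as $\tau\to0$. Minkowski's inequality completes the proof as in (i). □

### 3.2. Proof of the upper bound

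We construct histograms that lie above the cell means of $Y$, by at most about $p$, and whose excess over these means is a supermartingale as the partition is refined.

Fix finite algebras $\mathcal A_1\subset\mathcal A_2\subset\cdots$ whose union $\mathcal A$ generates the Borel sets of $\mathbb R^d$. For two laws, possibly empirical, put

$$
d_j(P,P')=\max_{C\in\mathcal A_j,\ e\in\{0,1,2\}}\ \sup_t\,\big|(P-P')(X\in C,\ A=e,\ Z\le t)\big| .
$$

Then $d_j\le d_{j+1}$, and $|\mu(C)-\mu'(C)|\le3d_j(P,P')$ for $C\in\mathcal A_j$.

**Lemma 3.6.** *Let $P\in\mathcal P_p$ and $P_j\in\mathcal M$, with $d_j(P_j,P)\to0$. For every $C\in\mathcal A$ with $\mu(C)>0$, all limit points of $E_{P_j}(Y\mid X\in C)$ lie in the interval*

$$
\big[\,E_P(Y\mid X\in C)-p,\ \ E_P(Y\mid X\in C)\,\big].
$$

*Proof.* Condition all laws on $X\in C$, and omit this from the notation. By H2, the hypotheses and the laws of $R$ and $L$ are preserved. Put

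$$
H_e(t)=P(Z\le t,A=e),\qquad H=H_0+H_1+H_2,\qquad G(t)=P(Y>t).
$$

A superscript $j$ refers to $P_j$. Then $H_e^j\to H_e$ uniformly.

For every law in $\mathcal M$, we have on $(0,\infty)$

$$
H=F_L(1-GS_R),\qquad dH_2=(1-GS_R)\,dF_L,\qquad dH_1=-F_L\,G(\cdot-)\,dS_R .
$$

Let $B(u)=F_L(u)-H(u-)=F_L(u)S_R(u)G(u-)$. If $0<t\le u$ and $H(t)>0$, then H3 gives

$$
F_L(u)=\exp\Big(-\int_{(u,\infty)}\frac{dH_2}{H}\Big),\qquad S_R(t)G(t-)=1-\frac{H(t-)}{F_L(t)} . \tag{3.1}
$$

If also $B>0$ on $[t,u]$, then

$$
S_R(t)G(u)=\Big(1-\frac{H(u)}{F_L(u)}\Big)\exp\Big(\int_{(t,u]}\frac{dH_1}{B}\Big). \tag{3.2}
$$

We pass to the limit using the following fact. If $\psi_j\to\psi$ uniformly on an interval and $\psi$ has bounded variation there, then $\int_I\psi_j\,dH_e^j\to\int_I\psi\,dH_e$ uniformly over its subintervals $I$. This follows by approximating $\psi$ uniformly by step functions.

Fix $t>0$ with $H(t)>0$ and $G(t-)>0$ under $P$. By (3.1), $F_L^j\to F_L$ uniformly on $[t,\infty)$, and hence $B^j\to B$ uniformly there. Let $u\ge t$ satisfy $G(u-)>0$. By H4, $S_R(u)>0$. Thus $B$ has bounded variation and is bounded away from zero on $[t,u]$, and (3.1)–(3.2) yield

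$$
S^j_R(t)G^j(u)\to S_R(t)G(u),\qquad S_R^j(t)G^j(t-)\to S_R(t)G(t-)>0 . \tag{3.3}
$$

Since $S_R^j(t)G^j(u)\le G^j(u)\le G^j(u)/G^j(t-)$, it follows that

$$
S_R(t)\,G(t-)\,G(u)\le\liminf_j G^j(u)\le\limsup_j G^j(u)\le \frac{G(u)}{G(t-)} . \tag{3.4}
$$

These bounds hold for every $u\in[0,1]$. For $u<t$, use $G^j(t-)\le G^j(u)\le1$ and (3.3). If $u\ge t$ and $G(u-)=0$, there are points $u'\in[t,u)$ with $G(u'-)>0$ and $G(u')$ arbitrarily small, and $G^j(u)\le G^j(u')$. Integrating (3.4) and applying Fatou's lemma on both sides,

$$
S_R(t)\,G(t-)\,E_PY\le\liminf_jE_{P_j}Y\le\limsup_jE_{P_j}Y\le \frac{E_PY}{G(t-)} . \tag{3.5}
$$

It remains to choose $t$. Let $t_0=\inf\{t\ge0:H(t)>0\}$. This is the larger of $\ell$ and the left end point of $\min(Y,R)$. Since $\ell\le a<Y$, we have $Y\ge t_0$ almost surely. Moreover $S_R(t_0)\ge1-p$. Indeed, for $t_0=\ell$ this is the assumption, and for $t_0>\ell$ we have $R\ge t_0>0$, so $S_R(t_0)=1$ by H3.

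If $P(Y=t_0)>0$, then $t_0>a$ and $H(t_0)\ge F_L(a)P(Y=t_0)>0$, and we take $t=t_0$. Otherwise we let $t\downarrow t_0$. In both cases $G(t-)$ equals or tends to $1$. So (3.5) places all limit points in $[(1-p)E_PY,\,E_PY]$, which suffices because $E_PY\le1$. □

*Proof of Theorem 3.2.*

**Step 1: states.** Fix a rational $0<\eta_0\le\min(\kappa,1)/3$ and put $\eta_k=2^{-k}\eta_0$. A *state* is a triple $(k,\Pi,g)$. Here $k\ge0$ is an integer, $\Pi$ is a finite partition of $\mathbb R^d$ into sets of $\mathcal A$, and $g$ is constant on each cell, with rational values in $[0,1+\eta_0]$. Fix an enumeration of the states. The *initial state* is $(0,\{\mathbb R^d\},1+\eta_0)$.

For a given law, let $q_\Pi$ equal $E(Y\mid X\in C)$ on each cell $C$. A state is *valid* for this law if it is the initial state, or if $k\ge1$ and the following conditions hold.

- **(C1)** All cells have positive probability, and $0<g-q_\Pi<p+\eta_k$.
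- **(C2)** Each set of $\mathcal A_k$ differs from some union of cells by a set of probability less than $\eta_k$.

A state $(k+1,\Pi',g')$ is a *successor* of $(k,\Pi,g)$ for this law if it is valid, $\Pi'$ refines $\Pi$, and

- **(C3)** $\int_Cg'\,d\mu\le\int_Cg\,d\mu$ for every $C\in\Pi$.

**Step 2: the estimator.** Given $1=N_0<N_1<\cdots$, let $\hat P_j$ be the empirical law of the first $N_j$ observations. Put

$$
\mathcal C_j=\{P'\in\mathcal M:d_j(P',\hat P_j)\le2\cdot3^{-j}\},\qquad
\Omega_i=\{d_j(P,\hat P_j)\le3^{-j}\text{ for all }j\ge\max(i,1)\}.
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function based on $n$ observations has uniform error above $z$ with probability at most $2\exp(-2nz^2)$. Apply it to the variable that equals $Z$ on $\{X\in C,A=e\}$ and $+\infty$ elsewhere. A union bound lets us choose the $N_j$, independently of $P$, so that

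$$
P(\Omega_i^c)\le\eta_{i+1}^2/5\qquad(i\ge0). \tag{3.6}
$$

Let $\xi_0$ be the initial state. For $j\ge1$, define $\xi_j=(k_j,\Pi_j,g_j)$ by the following rules.

1. If $\xi_{j-1}$ is not valid for some law in $\mathcal C_j$, let $\xi_j$ be the initial state.
2. Otherwise, consider the states $(k,\Pi,g)$ with $\Pi\subset\mathcal A_j$ that are successors of $\xi_{j-1}$ for *every* law in $\mathcal C_j$ and satisfy
$$
E_{P'}\big(g(X)-Y\big)<\eta_k\quad\text{for at least one }P'\in\mathcal C_j. \tag{3.7}
$$
Let $\xi_j$ be the first of them. If there is none, put $\xi_j=\xi_{j-1}$.

For $N_j\le n<N_{j+1}$, define

$$
\hat q_n=g_j+\gamma_j,\qquad \gamma_j=\eta_{k_j}+\eta_j .
$$

The values lie in $[0,1+3\eta_0]$, so the loss $\rho_j=\|g_j+\gamma_j-q\|^2$ lies in $[0,4]$.

The set $\mathcal M$ and the conditions above are Borel in the law, and the supremum in $d_j$ may be taken over the rationals. Each event that some law in $\mathcal C_j$ has a given Borel property is therefore analytic. As there are countably many states, the estimator is universally measurable.

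**Step 3: the bounds on the rise.** Let $P\in\mathcal M$. By construction, $\xi_j$ is valid for all laws in $\mathcal C_j$. On $\Omega_i$, the triangle inequality gives $P\in\mathcal C_{j+1}\subset\mathcal C_j$ for all $j\ge\max(i,1)$. Hence, on $\Omega_i$ and for all $j\ge i$, the state $\xi_j$ is valid for $P$, and $\xi_{j+1}$ is either $\xi_j$ or a successor of it for $P$.

Work on $\Omega_i$. For $j\ge i$, put

$$
W_j=g_j-q_{\Pi_j}>0,\qquad \bar W_j=\int W_j\,d\mu,\qquad \alpha_j=\|q-q_{\Pi_j}\|^2 .
$$

By (C3), $E_\mu(W_{j+1}\mid\Pi_j)\le W_j$. The sequences $\bar W_j$, $\alpha_j$ and $\gamma_j$ are nonincreasing for $j\ge i$. By orthogonality,

$$
\rho_j=\alpha_j+\|W_j\|^2+2\gamma_j\bar W_j+\gamma_j^2 . \tag{3.8}
$$

Let $j>i$ and $\beta=\eta_{k_i}-\eta_{k_j}\ge0$. Then $\gamma_i-\gamma_j\ge\beta+\eta_{i+1}$, and so

$$
\rho_j-\rho_i\le\|W_j\|^2-\|W_i\|^2-2\beta\bar W_i-\eta_{i+1}^2 . \tag{3.9}
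$$

If $k_j=k_i$, the two states coincide and the right side is $-\eta_{i+1}^2$. If $k_j>k_i$, then $\eta_{k_j}\le\beta$, so (C1) gives $W_j<p+\beta$. Therefore $\|W_j\|^2\le(p+\beta)\bar W_i$, while $\|W_i\|^2\ge\bar W_i^2$. Since $pz-z^2\le p^2/4$ for all $z$, both cases give

$$
\rho_j-\rho_i\le p^2/4-\eta_{i+1}^2\qquad\text{on }\Omega_i .
$$

Off $\Omega_i$, the difference is at most $4$. By (3.6),

$$
4P(\Omega_i^c)-\eta_{i+1}^2P(\Omega_i)\le0 . \tag{3.10}
$$

Hence $E\rho_j-E\rho_i\le p^2/4$, which is the bound on $\Delta$.

For the total rise, let $\varphi(z)=p^2-(p-z)_+^2$. On $[0,\infty)$ this function is concave and nondecreasing, takes values in $[0,p^2]$, and satisfies

$$
z^2=2pz-\varphi(z)+(z-p)_+^2 .
$$

Put $\Phi_j=\int\varphi(W_j)\,d\mu$. On $\Omega_i$, Jensen's inequality gives $\Phi_{i+1}\le\Phi_i$. Take $j=i+1$ in (3.9). If the state changes, then $(W_{i+1}-p)_+^2\le\beta W_{i+1}$, and the identity above gives

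$$
\|W_{i+1}\|^2-\|W_i\|^2\le\Phi_i-\Phi_{i+1}+\beta\bar W_i .
$$

Whether or not the state changes, we obtain $\rho_{i+1}-\rho_i\le\Phi_i-\Phi_{i+1}-\eta_{i+1}^2$ on $\Omega_i$. With (3.10),

$$
(E\rho_{i+1}-E\rho_i)_+\le E\big[1_{\Omega_i}(\Phi_i-\Phi_{i+1})\big].
$$

The events $\Omega_i$ increase with $i$. For each outcome, the sum over $i$ of the bracketed terms therefore telescopes from the first index at which $\Omega_i$ occurs, and is at most $p^2$. Thus $V\le p^2$.

**Step 4: consistency.** Let $P\in\mathcal P_p$. By (3.6), almost every outcome lies in some $\Omega_i$. Fix such an outcome. Then $\sup_{P'\in\mathcal C_j}d_j(P',P)\to0$.

We first show that $k_j\to\infty$. Otherwise the state is eventually a fixed $(k,\Pi,g)$, valid for $P$. Cut its cells by the atoms of $\mathcal A_{k+1}$, and merge each $\mu$-null piece with a piece of positive probability in the same cell. Call the new partition $\Pi'$. Choose $g'$, rational and constant on its cells, with

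$$
0<g'-q_{\Pi'}<\min\big\{\eta_{k+1},\ \min_x\,(g-q_\Pi)(x)\big\}.
$$

Under $P$, the state $(k+1,\Pi',g')$ has cells of positive probability, satisfies (C2) with error zero, and satisfies (C3) strictly. These conditions involve the probabilities of finitely many sets of $\mathcal A$. So positivity, (C2) and (C3) hold throughout $\mathcal C_j$ for large $j$. Lemma 3.6, applied to arbitrary choices $P_j\in\mathcal C_j$, shows that the inequalities in (C1) also hold throughout $\mathcal C_j$ for large $j$. Finally, (3.7) holds with $P'=P$. Rule 2 then changes the state, a contradiction.

By (C2), every indicator of a set in $\mathcal A$ is an $L_2(\mu)$ limit of $\Pi_j$-measurable functions. These indicators span a dense subspace, so $\alpha_j\to0$.

At each large $j$ at which the state changes, let $P_j\in\mathcal C_j$ satisfy (3.7), and put $P_j=P$ at the other indices. The function $g_j$ is $\mathcal A_j$-measurable with values in $[0,2]$. Integrating over its level sets gives $|E_Pg_j(X)-E_{P_j}g_j(X)|\le6d_j(P_j,P)$. At the indices of change,

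$$
\bar W_j\le\eta_{k_j}+6d_j(P_j,P)+E_{P_j}Y-E_PY .
$$

Lemma 3.6 with $C=\mathbb R^d$ now gives $\bar W_j\to0$. Since $\|W_j\|^2\le2\bar W_j$ and $\gamma_j\to0$, (3.8) shows that $\rho_j\to0$. Bounded convergence gives $E\rho_j\to0$. □

## 4. Comparison study

### 4.1. Results

The network estimator is far from the optimal constants, even without hidden mass and without an informative covariate. Its risk can follow any finite pattern.

**Theorem 4.1.** *Let $q_n$ be the estimator defined by (2.1), with any activation function, any widths $k_n$ and any bounds $\Lambda_n\ge K$. Let $v_1,\dots,v_J\in[0,K^2]$, $\varepsilon>0$ and $N\ge1$. There are a law $P\in\mathcal P_0$ with $X$ constant, and sample sizes $N\le n_1<\dots<n_J$, such that $|r_{n_i}(P)-v_i|<\varepsilon$ for all $i$. Consequently,*

$$
\sup_{P\in\mathcal P_0}\Delta\big((q_n),P\big)=K^2,\qquad \sup_{P\in\mathcal P_0}V\big((q_n),P\big)=\infty .
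$$

*Proof.* Take $K=1$ and $X=x_0$. The network class contains all constants in $[0,1]$. So whenever some observation is uncensored, $q_n(x_0)$ is the mean of the uncensored $Z_i$ with the weights of (2.1).

Put $w_i=\sqrt{v_i}$ for $i\le J$, and $w_{J+1}=0$. Fix $0<\tau<1/2$. For $1\le i\le J+1$, give $Y$ masses proportional to

$$
\tau^{-i}(1-w_i)\ \text{ at }\ \tau/i,\qquad \tau^{-i}w_i\ \text{ at }\ 1-\tau/i .
$$

Let $I_i=[\tau/i,\,1-\tau/i]$ and $c_i=E(Y\mid Y\in I_i)$. As $\tau\to0$, we have $c_i\to w_i$. In particular $EY=c_{J+1}\to0$.

Under the law $P^i$, let $L$ and $1-R$ be independent with a common density. This density is a mixture, with positive weights chosen below, of the uniform densities on $(\tau/(l+1),\tau/l)$ for $1\le l\le i$. An atom $y$ of $Y$ then has $F_L(y)S_R(y)>0$ exactly when $y\in I_i$.

Since $L<1/2<R$, we have $F_n=1$ above $1/2$ and $S_n=1$ below $1/2$. Thus $S_n$ is the ordinary Kaplan–Meier estimator for $R$, and $F_n$ is the one for $L$ in reversed time. Both are positive at uncensored observations. The Kaplan–Meier estimator of a continuous law converges almost surely at each point where the probability of being at risk is positive [17]. Hence $S_n(y)F_n(y)\to S_R(y)F_L(y)$ at each atom $y\in I_i$.

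The proportion of observations that are uncensored and equal to $y$ tends to $P(Y=y)S_R(y)F_L(y)$. It follows that $q_n(x_0)\to c_i$ under $P^i$, almost surely and in mean square.

Put $T_i=\sum_{l\le i}(q_{n_l}(x_0)-c_l)^2$, with $T_0=0$. If $E_{P^i}T_{i-1}<\tau$, choose $n_i$ larger than $N$ and than the earlier sample sizes, with $E_{P^i}T_i<\tau$. Then obtain $P^{i+1}$ by mixing in the next uniform density with a weight so small that $E_{P^{i+1}}T_i<\tau$.

The law $P=P^{J+1}$ has no hidden mass. It satisfies H4 with $\tau/(J+2)<a<\tau/(J+1)$ and $b=1-a$. By Minkowski's inequality,

$$
\big|\sqrt{r_{n_i}(P)}-|c_i-c_{J+1}|\big|<\sqrt\tau .
$$

A small $\tau$ gives the first assertion. Alternating the values $0$ and $K^2$ gives the second, since the risk never exceeds $K^2$. □

TABLE 1. Worst-case rises of the risk

| Estimator and class of laws | Largest rise | Total rise |
|---|---|---|
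| Best consistent estimator on $\mathcal P_0$ | $0$ | $0$ |
| Best consistent estimator on $\mathcal P_p$, $0<p<1$ | $p^2K^2/4$ | between $p^2K^2/4$ and $p^2K^2$ |
| Best consistent estimator under H1–H4 | $K^2/4$ | $K^2$ |
| Network least squares, already on $\mathcal P_0$ | $K^2$ | $\infty$ |

### 4.2. Interpretation and conclusion

Under H1–H4, the convergence stated in [6] cannot be strengthened to monotone convergence by changing the architecture, the weights or the training method. The forced rise $K^2/4$ is as large as the worst-case risk of the constant estimator $K/2$.

The obstruction needs three features together. If any one is removed, a consistent estimator with nonincreasing risk exists.

- *Censoring on both sides.* The one-sided models of Section 2 lie in $\mathcal P_0$, where Theorem 3.2 applies with $p=0$.
- *A covariate.* If $X$ is constant, a valid partition has one cell, so the $W_j$ are nonincreasing positive numbers. By (3.9) and (3.10), the estimator built for $p=1$ then has nonincreasing risk.
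- *An unknown law of $R$.* If this law is known, restrict $\mathcal M$ accordingly. The factor $S_R(t)$ cancels in (3.3) and can be omitted from (3.4) and (3.5). Lemma 3.6 then holds with $p=0$ whatever the hidden mass, and so does the construction.

The unfavorable law in Theorem 3.1 depends on the estimator and on $N$, and we give no upper bound for the sample sizes at which the rise occurs. The results therefore make no claim about the particular simulations of [6]. The estimator of Theorem 3.2 is a histogram built to show that the constants are exact, and no convergence rate is claimed for it. The optimal total rise for $0<p<1$ is determined here only within a factor of four.
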